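# Active and Passive Learning via Regression: Beyond Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification when the learner reaches its model class only through a least squares oracle. Aiyer et al. (2025) showed that for convex classes, realizability can be replaced by the assumption that the best fit on each subdistribution has the Bayes sign with a margin. We determine what this assumption gives for arbitrary classes, where both empirical risk minimization and convex relaxation can fail. Our main result is an oracle-efficient algorithm that learns the Bayes classifier for every finite class. It needs the assumption only for bounded reweightings. Under Massart noise it uses $\tilde O(\log^3|\mathcal F|/\epsilon^2)$ labels, and we prove unconditionally that every oracle-efficient learner needs $\Omega(\log|\mathcal F|/\epsilon^2)$. Exhaustive search needs only $O(\log|\mathcal F|/\epsilon)$. If the assumption is made for the data distribution alone, learning takes exponentially many samples or oracle calls. Finally, we obtain exponential label savings in active learning whenever the star number is bounded. The algorithm rests on a structural fact that needs no assumption: a mild reweighting makes the near-optimal members of any class take essentially two values at each point of a large region.

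## 1. Introduction

A learner observes examples $(x,y)\in\mathcal X\times\{\pm1\}$ from an unknown distribution $\mathcal D$. Write $g(x)=\mathbb E[y\mid x]$. The Bayes classifier is $\operatorname{sgn} g$, and the excess risk of a classifier $\hat h$ is

$$\mathcal E_{0\text{-}1}(\hat h)=\mathbb E\big[|g(x)|\,\mathbb 1\{\hat h(x)\ne\operatorname{sgn} g(x)\}\big].$$

The usual approach is to fit a class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ by least squares and take the sign. Under realizability, meaning $g\in\mathcal F$, this is well understood in both passive and active learning (Bartlett et al., 2006; Hanneke and Yang, 2019; Zhu and Nowak, 2022). A strength of that theory is that $\mathcal F$ can be arbitrary. It may consist of sparse predictors, trees or networks, provided that one can fit it.

Aiyer et al. (2025) and Ganju et al. (2025) replace realizability by a condition on decisions. For passive learning they ask that the best fit in $\mathcal F$ have the Bayes sign with a margin. For active learning they ask the same on every subdistribution. They recover the realizable rates, but only for convex $\mathcal F$, which excludes the three examples above. Convexity guarantees that a function with nearly optimal loss is close to the best fit. Without it, the function that the assumption describes may be statistically tied with exponentially many others that classify badly.

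In this paper we ask whether a regression oracle can still find the Bayes classifier. We show that it can, and we find the exact price in $\epsilon$. The table gives the number of labels an oracle-efficient learner needs under Massart noise with constant margins. Here $d$ is the logarithm of the size of the class or of a cover of it.

| Class | Assumption | Labels |
|---|---|---|
| arbitrary | realizability | $\tilde O(d/\epsilon)$ (known) |
| convex | best fit on $\mathcal D$ is correct | $\tilde O(d/\epsilon)$ (Aiyer et al., 2025) |
| arbitrary | best fit on $\mathcal D$ is correct | $e^{\Omega(d)}$ samples or calls (Theorem 13) |
| arbitrary | best fit is correct under bounded reweightings | $\tilde O(d^3/\epsilon^2)$ (Theorem 10) |
| arbitrary | best fit is correct under all reweightings | $\Omega(d/\epsilon^2)$ (Theorem 13) |

The stability under reweighting that Aiyer et al. introduced for active learning therefore also substitutes for convexity. Either property gives efficient learning, and with neither it is impossible. The last row is a limitation of the oracle, since minimizing the zero-one loss over $\mathcal F$ needs only $O(d/\epsilon)$ labels (Massart and Nédélec, 2006). We also prove a polynomial bound with no noise condition (Corollary 11) and a $\log(1/\epsilon)$ bound for active learning (Theorem 14).

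Existing guarantees for misspecified classes of this generality pay for the misspecification. The cost appears as an approximation error (Bartlett et al., 2006), a minimizability gap (Awasthi et al., 2022), or a uniform error (Zhu and Nowak, 2022; see Qin and Zhang, 2026, for bandits). These terms can be constant in our setting. Banerjee and Gopalan (2023) use a related condition on weighted fits for linear bandits.

For regression itself, Lee et al. (1998) showed that non-convexity forces proper learners to use order $1/\epsilon^2$ samples. This can be avoided by aggregation (Audibert, 2007), or when the target is far from having two best approximations (Mendelson, 2008). Our lower bound applies to improper learners too, and our upper bound allows arbitrary near-ties.

### 1.1. Preliminary Definitions

We take $\mathcal F$ to be finite and let $d=\max\{1,\log|\mathcal F|\}$. Remark 12 treats infinite classes. We write $\|\cdot\|$ for the norm of $L_2(\mathcal D_{\mathcal X})$ and $\mathcal D_Q$ for $\mathcal D$ conditioned on $x\in Q$, and we set $\operatorname{sgn}0=-1$. The notation $\tilde O$ hides polylogarithmic factors, including in the inverse failure probability.

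**Definition 1 (Weighted Excess Risk)** *For a weight function $\lambda\ge0$, let*

$$L_\lambda(f)=\mathbb E\big[\lambda(x)\,(f(x)^2-2yf(x))\big],\qquad e_\lambda(f)=L_\lambda(f)-\min_{f'\in\mathcal F}L_\lambda(f').$$

*With $\ell_f=(f-g)^2$, the quantities $L_\lambda(f)$ and $\mathbb E[\lambda\ell_f]$ differ by a term that does not depend on $f$.*

**Definition 2 (Least Squares Oracle)** *Given points $x_i$, weights $w_i\ge0$ and reals $u_i$, the oracle returns a minimizer over $\mathcal F$ of $\sum_i\big(w_if(x_i)^2+u_if(x_i)\big)$. The returned function can be evaluated anywhere.*

This is weighted least squares with real targets, the kind of oracle used by Foster et al. (2018). A zero weight can be replaced by a negligible positive one. We call a learner *oracle-efficient* if its running time, its oracle calls and its unlabeled examples are polynomial in $d$ and the other parameters of its label bound, including $1/\epsilon$.

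**Definition 3 (Star Number, Hanneke and Yang (2015))** *The star number $\mathfrak s$ of $\{\operatorname{sgn}f:f\in\mathcal F\}$ is the largest $n$ for which there are points $x_1,\dots,x_n$ and classifiers $h_0,\dots,h_n$ in this class such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$.*

## 2. Passive Learning via Regression

**Assumption 4** *There is a non-decreasing $\psi:(0,1]\to(0,1]$ such that for every measurable $\lambda:\mathcal X\to[\frac12,\frac32]$, some minimizer $f_\lambda$ of $L_\lambda$ satisfies*

$$\operatorname{sgn}(g(x))\,f_\lambda(x)\ge\psi(|g(x)|)\quad\text{almost surely on }\{g\ne0\}.\tag{1}$$

After centering the labels, the case $\lambda\equiv1$ is Assumption 6 of Aiyer et al. (2025). Their Assumption 13 asks for (1) under every $\mathcal D_Q$, and it implies Assumption 4 when the marginal has no atoms. To see this, take the finitely many functions $\ell_f$, together with the indicators of the sets where each $f$ violates (1). Lyapunov's convexity theorem gives a set $Q$ with $\mathbb E[\mathbb 1_Q\varphi]=\frac23\mathbb E[\lambda\varphi]$ for each such function $\varphi$. The best fit on $Q$ then serves as $f_\lambda$.

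The two obvious algorithms fail, even if (1) holds for all weights.

**Example 1 (Empirical risk minimization fails)** *Let $g\equiv\frac14$, and let $\mathcal F$ consist of the constants $-\frac14$ and $\frac34-\zeta$. The second is the best fit under every weight. The first has excess square loss at most $\zeta$ and excess classification risk $\frac14$. It is selected with constant probability until the sample size is of order $\zeta^{-2}$, and $\zeta$ can be arbitrarily small.*

**Example 2 (Convex relaxation fails)** *Take three points with masses $(\frac25,\frac25,\frac15)$, let $g\equiv\frac14$, and let $\mathcal F=\{(1,1,1),(-1,1,-1),(1,-1,-1)\}$. The first function is a best fit under every weight. The best fit in the convex hull is $(\frac7{16},\frac7{16},-\frac18)$.*

In Example 1 the tie is itself informative, because two distinct values have the same loss only if their midpoint is $g$. Our algorithm reweights the data until all remaining ties resemble this one.

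Fix $\gamma\in(0,1)$ and let $\mu=\min\{\gamma,\psi(\gamma)\}$. Call a point *clear* if $|g(x)|>\gamma$. Call $h\in\mathcal F$ *good* if $\operatorname{sgn}(g)h\ge\mu$ at almost every clear point. The first lemma says that every near-minimizer has almost the same pointwise loss as a mixture of good functions.

**Lemma 5** *Suppose Assumption 4 holds and $\lambda$ takes values in $[\frac34,\frac54]$. For every $f\in\mathcal F$ there is a distribution $\nu$ on good functions with*

$$\tfrac14\,\mathbb E\big|\ell_f-\mathbb E_{h\sim\nu}\ell_h\big|+\mathbb E_{h\sim\nu}\,e_\lambda(h)\le e_\lambda(f).$$

**Proof** For each $\lambda'$ with values in $[\frac12,\frac32]$, some good $h$ has $\mathbb E[\lambda'(\ell_f-\ell_h)]\ge0$. By the minimax theorem there is a single $\nu$ such that $\Delta=\ell_f-\mathbb E_\nu\ell_h$ satisfies $\mathbb E[\lambda'\Delta]\ge0$ for all such $\lambda'$. Taking $\lambda'=\lambda-\frac14\operatorname{sgn}\Delta$ gives

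$$\tfrac14\mathbb E|\Delta|\le\mathbb E[\lambda\Delta]=e_\lambda(f)-\mathbb E_\nu e_\lambda(h).\qquad\blacksquare$$

Our algorithms use the data and the oracle through two operations.

**Definition 6 (Access)** *The learner has $\alpha$-access to a weight $\lambda$ with values in $[\frac34,\frac54]$ if it can do the following.*

1. *Minimize, to within $\alpha$, any objective $L_\lambda(f)+\mathbb E[af^2+bf]+\sum_i(w_if(x_i)^2+u_if(x_i))$. Here $a,b$ are known functions with $|a|\le\frac34$ and $|b|\le2$, and $w_i\ge0$.*
2. *Estimate, to within $\alpha$, the value $e_\lambda(f)$ for a given $f$, or the mean of a known bounded function of $x$.*

Given a set $U$, a function $p:\mathcal X\to[-1,1]$ and a member $\hat f\in\mathcal F$, define the *mirror image* $\check f=2p-\hat f$ and

$$D_f=\mathbb 1_U\big((f-p)^2-(\hat f-p)^2\big)=\mathbb 1_U\,(f-\hat f)(f-\check f).$$

If $\|D_f\|$ is small, then at most points of $U$ the function $f$ is near one of the two known values $\hat f(x)$ and $\check f(x)$. Algorithm 1 enforces this for all near-minimizers at once.

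---

**Algorithm 1: Isolate$(Q,\alpha)$**

Set $\kappa=10^{-4}$, $B=4/\kappa$, $\lambda\equiv1$ and $p\equiv0$. Repeat:

1. Let $U=\{x\in Q:|\lambda(x)-1|\le\frac18\}$, and find $\hat f$ with $e_\lambda(\hat f)\le\alpha$.
2. Use Lemma 15 to search for a *witness*, that is, an $f$ with $\|D_f\|^2\ge B(e_\lambda(f)+\alpha)$. If none is found, return $(\lambda,p,\hat f,U)$.
3. Draw a uniform sign $\omega$ and update
$$\lambda\leftarrow\lambda+\omega\kappa D_f,\qquad p\leftarrow\operatorname{clip}_{[-1,1]}\big(p+\tfrac18D_f\,(f-\hat f)\big).$$

Restart if the run exceeds its budget or returns too small a set $U$ (Appendix A.1).

---

**Lemma 7 (Isolation)** *Let $\mathcal F$ and $\mathcal D$ be arbitrary, and let $Q$ be a known set with $\mathbb P(Q)\ge100\alpha$. Algorithm 1 is oracle-efficient and uses $\tilde O(d/\alpha^2)$ labeled examples. With probability at least $1-\delta$, its output has $\lambda\in[\frac34,\frac54]$, $e_\lambda(\hat f)\le\alpha$, $\mathbb P(U)\ge\mathbb P(Q)/3$, and*

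$$\|D_f\|^2\le A\,(e_\lambda(f)+\alpha)\quad\text{for all }f\in\mathcal F,\tag{2}$$

*where $1\le A=O(d+\log\frac1{\alpha\delta})$. The learner retains $\alpha$-access to $\lambda$ without further labels.*

**Proof Idea:** If the true losses of a witness and of $\hat f$ differ in the direction $D_f$, then the random reweighting lowers the optimal loss in expectation. If they do not, then the update moves $p$ toward $g$. One potential function accounts for both cases.

There may be order $1/\alpha$ updates, so estimating each new objective from scratch would cost order $1/\alpha^3$ labels. However, $\lambda$ is a martingale with bounded total variance. We estimate only its increments over dyadic time intervals, and all increments of a given length together cost $\tilde O(d/\alpha^2)$ labels. The proof is in Appendix A.1.

Breaking ties with random weights goes back to Mulmuley et al. (1987). The update of $p$ resembles multicalibration (Hébert-Johnson et al., 2018), although it does not look at labels. The dyadic decomposition comes from private counting (Dwork et al., 2010; Chan et al., 2011).

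The function $p$ need not be close to $g$. Nevertheless, it can be trusted wherever a near-minimizer agrees with it in sign. Let $A_1=8A/\mu^4$.

**Lemma 8** *Suppose Assumption 4 and the conclusions of Lemma 7 hold. For every $f\in\mathcal F$,*

$$\mathbb P\big(x\in U\text{ is clear and }\operatorname{sgn}f=\operatorname{sgn}p\ne\operatorname{sgn}g\big)\le A_1(e_\lambda(f)+\alpha).$$

**Proof** Take $\nu$ and $\Delta$ from Lemma 5. On $U$ we have the identity

$$\ell_f-\ell_h=D_f-D_h+2(g-p)(h-f).$$

On the event in question, for good $h$, both $g-p$ and $h-f$ have the sign of $g$ and magnitude at least $\mu$. Averaging over $\nu$ shows that either $\Delta\ge\mu^2$ or $|D_f-\mathbb E_\nu D_h|\ge\mu^2$. Lemma 5 gives $\mathbb E|\Delta|\le4e_\lambda(f)$. Together with (2), it also gives

$$\|D_f-\mathbb E_\nu D_h\|^2\le2\|D_f\|^2+2\,\mathbb E_\nu\|D_h\|^2\le4A(e_\lambda(f)+\alpha).$$

Apply Markov's inequality to each of the two cases. ■

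It remains to classify the points where $\hat f$ and $p$ disagree. Define

$$W_0=\{x\in U:\operatorname{sgn}\hat f\ne\operatorname{sgn}p,\ |\check f|\ge\mu/2\},\qquad z_f=\frac{f-\hat f}{\check f-\hat f}\ \text{ on }W_0.$$

Say that $f$ *flips* $x\in W_0$ if $z_f(x)>\frac12$. In that case $f(x)$ lies beyond $p(x)$ as seen from $\hat f(x)$, so $\operatorname{sgn}f(x)=\operatorname{sgn}p(x)$. Algorithm 2 greedily finds near-minimizers that flip many points.

---

**Algorithm 2: Decode$(\xi)$**, where $\xi\le1$ is a power of two

Set $W=W_0$. For $\rho=1,\frac12,\frac14,\dots,\xi$, set $\tau=16\alpha/\rho$ and repeat:

1. Find $f$ that minimizes $L_\lambda(f)-\tau\,\mathbb E[\mathbb 1_Wz_f^2]$ to within $\alpha$. Let $S$ be the set of points of $W$ that it flips.
2. If the estimate of $\mathbb P(S)$ is below $\rho/100$, go to the next $\rho$. Otherwise label $S$ by $\operatorname{sgn}p$ and remove it from $W$.

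Label the rest of $U$ by $\operatorname{sgn}\hat f$.

---

**Lemma 9** *In the setting of Lemma 8, suppose $\mathbb P(|g|\le\gamma)\le\pi$ and*

$$\alpha\le\frac{c\,\xi}{A_1\big(\log(2/\xi)+\pi/\xi\big)}$$

*for a small absolute constant $c$. Then the clear points of $U$ that Algorithm 2 mislabels have mass at most $2\xi$.*

The proof is in Appendix A.2. We can now prove the main result.

**Theorem 10** *Let $\mathcal F$ be any finite class satisfying Assumption 4. Suppose the learner is given $\mu$ and a bound $\pi\ge\mathbb P(|g|\le\gamma)$. There is an oracle-efficient algorithm that draws*

$$\tilde O\left(\frac{d^3}{\mu^8\epsilon^2}\Big(1+\frac\pi\epsilon\Big)^2\right)$$

*i.i.d. labeled examples and, with probability at least $1-\delta$, returns $\hat h$ with $\mathcal E_{0\text{-}1}(\hat h)\le\epsilon+\gamma\pi$.*

**Proof** Let $J=\lceil\log_{3/2}(8/\epsilon)\rceil$, and let $\xi$ be the power of two in $(\frac\epsilon{8J},\frac\epsilon{4J}]$. Choose $\alpha$ as in Lemma 9, with failure probability $\delta/(2J)$ in Lemma 7. Since $A$ depends only logarithmically on $\alpha$, we may take $1/\alpha=\tilde O\big(d(1+\pi/\epsilon)/(\mu^4\epsilon)\big)$.

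Start from $Q=\mathcal X$. While the estimated mass of $Q$ exceeds $\epsilon/4$, run Algorithms 1 and 2 and remove $U$ from $Q$. Each round removes a third of the mass, so there are at most $J$ rounds. Label the remaining set, of mass at most $\epsilon/2$, arbitrarily.

The mislabeled clear points have mass at most $2\xi J+\epsilon/2\le\epsilon$. The other points contribute at most $\gamma\pi$ to the excess risk. The number of labels is $\tilde O(Jd/\alpha^2)$. ■

**Corollary 11** *Under Massart noise, meaning $|g|>\gamma$ almost surely, $\tilde O(d^3\mu^{-8}\epsilon^{-2})$ labels give excess risk $\epsilon$. With no noise condition, taking $\gamma=\epsilon$ and $\pi=1$ gives excess risk $2\epsilon$ from $\operatorname{poly}(d,1/\epsilon,1/\psi(\epsilon))$ labels.*

**Remark 12** *Finiteness enters the proof only through union bounds and the minimax theorem. For an infinite class, apply the union bounds to a sup-norm cover at scale $\alpha^2$, and apply the minimax theorem to a cover of the good functions. This adds $O(\alpha)$ to the affected inequalities, and $d$ becomes the logarithm of the covering number. The algorithm never uses the cover.*

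## 3. Active Learning via Regression

An active learner receives an i.i.d. pool of unlabeled points and adaptively requests their labels. We first show that even this power does not improve the exponent in Corollary 11, and does not allow Assumption 4 to be weakened to $\lambda\equiv1$.

**Theorem 13** *There is an absolute constant $c>0$ such that the following holds for all large $d$. Consider any active learner that accesses $\mathcal F$ only through the oracle. Suppose it uses a pool of at most $e^{cd}$ points and makes at most $e^{cd}$ oracle calls, including those made to classify a test point. In each case below there are a class with $\log|\mathcal F|\le d$, an oracle for it, and a distribution with $|g|\ge\frac18$ that have the stated properties, with $\psi(a)=a/3$.*

*(a) Let $e^{-cd}\le\epsilon\le c$, and suppose the learner requests at most $cd/\epsilon^2$ labels. One function satisfying (1) minimizes $L_\lambda$ for every $\lambda\ge0$, yet the expected excess risk is at least $\epsilon$.*

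*(b) Let the learner request all labels in the pool. The minimizer for $\lambda\equiv1$ is unique and satisfies (1), yet the expected excess risk is at least $c$.*

**Proof Idea:** We hide one random function among many independent decoys and let it determine $g$. A label carries order $\epsilon$ information about the hidden function, which is why exhaustive search succeeds with $O(d/\epsilon)$ labels. The oracle, however, scores a function only through its values and their squares. A label shifts their means by $O(\epsilon)$, so $n$ labels shift them by $O(\epsilon\sqrt n)$ in Euclidean norm. Until this reaches order $\sqrt d$, a decoy wins every query. In part (b) the shift is exponentially small. The proof is in Appendix B.1.

Hiding a solution from an optimization oracle is a standard method (see Hazan and Koren, 2016). So is matching low-order moments under Massart noise (Diakonikolas and Kane, 2022).

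When the star number is bounded, isolation is needed only at a fixed accuracy, and the exponential savings of active learning return.

**Theorem 14** *Suppose $|g|>\gamma$ almost surely, and Assumption 4 holds for every $\mathcal D_Q$ with the same $\psi$. If the star number is at most $\mathfrak s$, where $\mathfrak s\ge1$, there is an oracle-efficient active learner that requests*

$$\tilde O\big(d^3\mathfrak s^8\mu^{-8}\big)\cdot\log(1/\epsilon)$$

*labels and has excess risk at most $\epsilon$ with probability at least $1-\delta$. The hidden factors depend on $\epsilon$ only through $\log\log(1/\epsilon)$.*

**Proof Idea:** On two values, every loss is an affine function. After isolation, the least squares oracle can therefore optimize a margin loss over the near-minimizers. This lets it test whether each label is still plausible at a given point. As in Aiyer et al. (2025), we then fit afresh on the undecided region. The proof is in Appendix B.2.

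For convex classes, Aiyer et al. use the value function disagreement coefficient in place of the star number. Without convexity, a bound on that coefficient does not give exponential savings to any learner.

**Example 3** *On $\{1,\dots,n\}$ with the uniform marginal, let $f_j$ equal $\frac18$ to the left of $j$, $-\frac14$ at $j$, and $\frac38$ to the right. Let $g=\frac14$ except that $g(j)=-\frac14$. Then $f_j$ is a best fit under every weight.*

*Two members differ exactly on the interval between their indices, and there they differ by at least $\frac18$. So under any marginal, the functions within distance $r$ of a given member differ from it on total mass $O(r^2)$, and the coefficient is $O(1)$. But excess risk below $\frac1{4n}$ requires finding $j$, which takes $\Omega(n)$ labels.*

## 4. Discussion

If least squares classifies correctly and continues to do so under mild reweighting, then classification reduces to regression for an arbitrary class. At fixed margins, giving up convexity changes the label cost from $1/\epsilon$ to $1/\epsilon^2$. Several questions remain.

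1. Our bounds match in $\epsilon$ under Massart noise. They do not match in $d$ or $\mu$, and we have not determined the optimal exponent under Tsybakov noise.
2. The sharp label bound uses additional unlabeled data and an oracle that accepts real targets. Theorem 13 allows both. We do not know whether they are necessary.
3. Lemma 7 makes no assumption on the class or the distribution, so it may be useful for multiclass prediction and contextual bandits. Our decoding step, however, is specific to two labels.

## References

S. Aiyer, A. Ganju, K. Sridharan, and V. Sriraman. Active and passive learning via regression: Beyond realizability. Manuscript, 2025.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *NeurIPS*, 2007.

P. Awasthi, A. Mao, M. Mohri, and Y. Zhong. H-consistency estimation error of surrogate loss minimizers. arXiv:2205.08017, 2022.

D. Banerjee and A. Gopalan. Bad values but good behavior: Learning highly misspecified bandits and MDPs. arXiv:2310.09358, 2023.

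P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 2006.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 2011.

I. Diakonikolas and D. M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *COLT*, 2022.

C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

D. J. Foster, A. Agarwal, M. Dudík, H. Luo, and R. E. Schapire. Practical contextual bandits with regression oracles. In *ICML*, 2018.

A. Ganju, S. Aiyer, V. Sriraman, and K. Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316, 2025.

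S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 2015.

S. Hanneke and L. Yang. Surrogate losses in passive and active learning. *Electronic Journal of Statistics*, 2019.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

W. S. Lee, P. L. Bartlett, and R. C. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 1998.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

S. Mendelson. Obtaining fast error rates in nonconvex situations. *Journal of Complexity*, 2008.

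S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 1990.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

H. Qin and C. Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

Y. Zhu and R. Nowak. Efficient active learning with abstention. In *NeurIPS*, 2022.

## Appendix A. Proofs for Passive Learning

### A.1. Proof of Lemma 7

Let $\iota=d+\log\frac1{\alpha\delta}$, and write $e=e_\lambda$. Each estimate or search below fails with probability at most $e^{-C\iota}$, where $C$ is as large an absolute constant as we wish. There are $\operatorname{poly}(\iota/\alpha)$ of them, so one union bound covers them all.

The quantity $\|D_f\|^2$ is quartic in $f$, so the oracle cannot maximize it. We optimize in a random direction instead, as in randomized approximation of the diameter of a convex body (Brieden et al., 2001).

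**Lemma 15** *For a suitable $A=O(\iota)$, there is a procedure that uses $\alpha$-access $\operatorname{poly}(\iota)$ times and, except with probability $e^{-C\iota}$, has two properties. Any function that it returns is a witness. If (2) fails, it returns a function.*

**Proof** For each power of two $m\le\iota/\alpha$, repeat the following $O(\iota)$ times. Draw unlabeled points $x_1,\dots,x_m$ and independent uniform weights $w_i\in\{0,2\}$, and put

$$Z(f)=\frac1m\sum_{i=1}^mw_iD_f(x_i)-\mathbb ED_f.$$

Minimize $L_\lambda(f)+Z(f)/2$ to within $\alpha$. This objective is allowed by Definition 6, with $a=-\frac12\mathbb 1_U$. Return the result $f$ if the estimates of $\|D_f\|^2$ and $e(f)$ satisfy $\|D_f\|^2\ge B(e(f)+3\alpha)$.

Any function that passes this test is a witness. Any function with $\|D_f\|^2\ge5B(e(f)+\alpha)$ passes it.

Suppose some $f^\circ$ has $s:=\|D_{f^\circ}\|^2>A(e(f^\circ)+\alpha)$. By Bernstein's inequality, in every repetition and for all $f$,

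$$|Z(f)|\le C_1\Big(\|D_f\|\sqrt{\iota/m}+\iota/m\Big).\tag{3}$$

The centered summands of $Z(f^\circ)$ are bounded by $12$ and have variance in $[s,2s]$. If $ms\ge1$, the fourth moment of their sum is at most a constant times its squared variance. Since the sum has mean zero, it follows that $Z(f^\circ)\le-c_1\sqrt{s/m}$ with probability at least $c_1$, for an absolute $c_1>0$.

Let $C_2$ be a large constant, and let $A=C_3\iota$ with $C_3$ large relative to $C_2$. Consider the power of two $m\in[C_2\iota^2/s,\,2C_2\iota^2/s)$, and put $b=\sqrt{s/m}$. Then

$$m\le\iota/\alpha,\qquad \iota/m\le b/\sqrt{C_2},\qquad e(f^\circ)+\alpha<s/A\le c_1b/8.$$

In some repetition $Z(f^\circ)\le-c_1b$. The function $f$ found in that repetition satisfies $e(f)+Z(f)/2\le-c_1b/4$. By (3) and the AM–GM inequality, if $C_2$ is large enough,

$$e(f)+\frac{c_1b}4\le\frac{\|D_f\|^2}{5B}+O(\iota/m)\le\frac{\|D_f\|^2}{5B}+\frac{c_1b}8.$$

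Since $\alpha\le c_1b/8$, this $f$ passes the test. ■

**The potential.** Consider one run of Algorithm 1, and let $q=\mathbb P(Q)$. For the analysis, stop the run at its first inaccurate estimate. This is determined before the next sign is drawn, so the stopped weights $\lambda_0,\lambda_1,\dots$ form a martingale. Updates are supported on $U$ and $|D_f|\le4$. Hence $\lambda$ stays in $[\frac34,\frac54]$ and equals $1$ outside $Q$. Define

$$V(\lambda)=\min_{f\in\mathcal F}\mathbb E[\lambda\ell_f],\qquad\Phi=V(\lambda)+4\kappa\,\|(p-g)\mathbb 1_Q\|^2.$$

In a step with witness $f$, let $s=\|D_f\|^2$ and $G=\mathbb E[D_f(\ell_f-\ell_{\hat f})]$. Bound one of the two values $V(\lambda\pm\kappa D_f)$ using $f$ and the other using $\hat f$, in the better order. This gives

$$\mathbb E_\omega V(\lambda+\omega\kappa D_f)\le V(\lambda)+\frac{e(f)+\alpha}2-\frac{\kappa|G|}2\le V(\lambda)+\frac{\kappa s}8-\frac{\kappa|G|}2.$$

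Next let $v=D_f\,(f-\hat f)$. Then $\|v\|^2\le4s$ and $G=s-2\,\mathbb E[(g-p)v]$. Clipping can only move $p$ closer to $g$, so the change in $\|(p-g)\mathbb 1_Q\|^2$ is at most

$$-\tfrac14\mathbb E[(g-p)v]+\tfrac1{64}\|v\|^2\le-\frac s{16}+\frac G8.$$

Adding the two bounds, $\Phi$ decreases by at least $\kappa s/8$ in conditional expectation.

The total decrease of $\Phi$ is at most $q+4\kappa q$, because $|V(\lambda)-V(1)|\le4\,\mathbb E|\lambda-1|\le q$. Hence $\mathbb E\sum_ts_t\le9q/\kappa$. Every step has $s_t\ge B\alpha$, and martingale increments are orthogonal. Therefore

$$\mathbb E[\text{number of steps}]\le3/\alpha,\qquad\mathbb E\|\lambda_{\rm end}-1\|^2=\kappa^2\,\mathbb E\sum_ts_t\le9\kappa q.\tag{4}$$

Since $\mathbb P(Q\setminus U)\le64\|\lambda_{\rm end}-1\|^2$, the probability that $\mathbb P(U)<q/2$ is at most $1152\kappa<0.12$. We abandon a run after $T=\lceil30/\alpha\rceil$ steps, which happens with probability at most $0.1$.

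**Providing access.** The only term in Definition 6 that involves labels is the linear functional $f\mapsto\mathbb E[\lambda yf]$. Suppose we have an estimate of it of the form $\sum_iu_if(x_i)$, accurate to $\alpha/10$ for all $f$. Estimate the remaining expectations from $O(\iota/\alpha^2)$ fresh unlabeled points. Since $\lambda+a\ge0$, one oracle call performs the minimization. The estimated loss of $f$ minus the smallest estimated loss estimates $e(f)$.

It remains to maintain the linear estimate. Let $\alpha'=\alpha/(10(2+\log_2T))$. At time $0$, estimate $\mathbb E[yf]$ to accuracy $\alpha'$ from $O(\iota/\alpha'^2)$ labeled examples.

At time $t\ge1$, let $t'=t-2^j$, where $2^j$ is the largest power of two dividing $t$. Estimate $\mathbb E[(\lambda_t-\lambda_{t'})yf]$ from

$$n_t=O\left(\iota\,\frac{\|\lambda_t-\lambda_{t'}\|^2+\alpha}{\alpha'^2}\right)$$

fresh labeled examples. The squared norm is first estimated to within $\alpha$ from unlabeled data. The examples are drawn after $\lambda_t$ is determined, so Bernstein's inequality gives accuracy $\alpha'$ for all $f$.

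Summing the estimates along the chain $t,t',t'',\dots,0$ gives the required estimate of $\mathbb E[\lambda_tyf]$, because the chain has at most $2+\log_2T$ terms.

For each fixed $j$, the intervals $(t',t]$ are disjoint. Orthogonality and (4) therefore give

$$\mathbb E\sum_t\|\lambda_t-\lambda_{t'}\|^2\le1+\log_2T.$$

Since $T\alpha=O(1)$, the expected number of labels is $\tilde O(d/\alpha^2)$. We abandon a run that would exceed ten times this bound.

**Restarts.** Accept a completed run if the estimated mass of $U$ is at least $0.4$ times that of $Q$. Since $q\ge100\alpha$, this accepts whenever $\mathbb P(U)\ge q/2$, and only if $\mathbb P(U)\ge q/3$. Each run is accepted with probability at least $\frac12$, so $O(\log\frac2\delta)$ runs suffice. By Lemma 15, a completed run satisfies (2). ■

### A.2. Proof of Lemma 9

Let $f^*$ be a good minimizer of $L_\lambda$, so that $\|D_{f^*}\|^2\le A\alpha$. For small $c$, every scale has $A_1\tau\le\frac1{200}$ and $\alpha\le\rho/200$. On $W_0$ we have $|\check f-\hat f|\ge|\check f|\ge\mu/2$. In particular, Definition 6 allows the objective of Algorithm 2.

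**Points outside $W_0$.** Consider the clear points of $U\setminus W_0$ where $\hat f$ has the wrong sign. Those with $\operatorname{sgn}\hat f=\operatorname{sgn}p$ have mass at most $2A_1\alpha$, by Lemma 8. At the others $|\check f|<\mu/2$, so $|D_{f^*}|\ge\mu^2/2$. Their mass is at most $A_1\alpha$.

**Points that $f^*$ misses.** Let $N$ be the set of clear points of $W_0$ that have $\operatorname{sgn}g=\operatorname{sgn}p$ and are not flipped by $f^*$. On $N$ we have $|f^*-\check f|\ge|f^*-\hat f|\ge\mu$. Hence $\mathbb P(N)\le A_1\alpha\le\xi$.

**One iteration.** Let $R$ be the mass of the part of the current $W$ that $f^*$ flips. For every real $z$,

$$\tfrac14\mathbb 1\{z>\tfrac12\}\le z^2\le4\cdot\mathbb 1\{z>\tfrac12\}+4z^2(z-1)^2.$$

Also $D_f=z_f(z_f-1)(\check f-\hat f)^2$ on $W_0$. Comparing $f$ with $f^*$ in the objective and using (2), we get

$$e(f)+\frac{\tau R}4\le\alpha+4\tau\,\mathbb P(S)+8A_1\tau\,(e(f)+\alpha).$$

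Since $8A_1\tau\le\frac12$, this implies

$$e(f)+\frac{\tau R}2\le3\alpha+8\tau\,\mathbb P(S).\tag{5}$$

If the algorithm leaves scale $\rho$, then $\mathbb P(S)\le\rho/50$, and (5) gives $R\le\rho$.

If it labels $S$, then $\mathbb P(S)\ge\rho/200$, and (5) gives $e(f)+\alpha\le58\tau\,\mathbb P(S)$. By Lemma 8, the mislabeled clear points of $S$ then have mass at most

$$58A_1\tau\,\mathbb P(S)\le\mathbb P(S)/2.\tag{6}$$

The lower bound on $\mathbb P(S)$ also shows that there are $O(1/\xi)$ iterations in total.

**Summing over scales.** Let $M$ be the mass labeled at scale $\rho$. At the start of this scale $R\le2\rho$. Each point labeled during it is flipped by $f^*$, or lies in $N$, or is not clear, or is a mislabeled clear point. Thus $M\le2\rho+\rho+\pi+M/2$, and so $M\le6\rho+2\pi$.

By (6), the errors on clear points over all scales have mass at most

$$\sum_\rho58A_1\frac{16\alpha}\rho(6\rho+2\pi)=O\Big(A_1\alpha\big(\log(2/\xi)+\pi/\xi\big)\Big).$$

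A mislabeled clear point of the final $W$ is flipped by $f^*$ or lies in $N$. These points have mass at most $\xi+A_1\alpha$. For small $c$, all the contributions add up to at most $2\xi$. ■

## Appendix B. Proofs for Active Learning

### B.1. Proof of Theorem 13

Let $k=\lfloor d/10\rfloor$, and give the uniform distribution to a domain $\mathcal X$ of size $\lceil e^k\rceil$. For $\beta\le\frac1{32}$, let $P_0$ be the following product law on vectors $z\in\mathbb R^{\mathcal X}$. Each coordinate has magnitude $\frac12$ with probability $\beta$ and magnitude $\frac18$ otherwise, and it has an independent uniform sign.

The next lemma separates the large coefficients of a sum from the small ones, following Montgomery-Smith (1990).

**Lemma 16** *Let $c_0=140^{-2}$. Suppose $Z$ has independent coordinates whose magnitudes have the same law as under $P_0$. Suppose also that each coordinate takes each sign with probability at least $\frac14$, and that $\sum_x(\mathbb EZ_x)^2\le c_0k$. If a set*

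$$H=\Big\{z:\sum_x(u_xz_x+w_xz_x^2)>t\Big\}$$

*has $P_0(H)\le e^{-7k}$, then $\mathbb P(Z\in H)\le3e^{-c_0k}$.*

**Proof** Let $I$ index the $k$ largest values of $|u_x|$, and let $a$ be the smallest of them. Let $\sigma$ be the Euclidean norm of $u$ outside $I$. Put $b=0$ if $\sigma\le a\sqrt k$, and $b=\sigma\sqrt k/70$ otherwise. Define

$$\Gamma(z)=\sum_{x\in I}|u_xz_x|+b,$$

which depends only on the magnitudes of $z$.

We first show that under $P_0$, conditionally on any magnitudes,

$$\sum_xu_xz_x\ge\Gamma(z)\quad\text{with probability at least }e^{-6k}.\tag{7}$$

All signs in $I$ match those of $u$ with probability at least $2^{-k}$. If $b=0$, the remaining sum is nonnegative with probability at least $\frac12$.

Otherwise each remaining $u_x^2$ is below $\sigma^2/k$. We can then greedily partition the remaining coordinates into between $k/3$ and $2k$ groups, each with $\sum u_x^2\ge\sigma^2/(2k)$. By the Paley–Zygmund inequality, the sum over a group is at least half its standard deviation with probability at least $\frac3{32}$. That standard deviation is at least $\sigma/(8\sqrt{2k})$. So the remaining sum is at least $b$ with probability at least $(\frac3{32})^{2k}$. This proves (7).

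It follows that the magnitudes satisfy $\Gamma(z)+\sum_xw_xz_x^2>t$ with probability at most $e^{6k}P_0(H)\le e^{-k}$. The same bound holds for $Z$, whose magnitudes have the same law.

It remains to compare $\sum_xu_xZ_x$ with $\Gamma(Z)$. By Hoeffding's inequality, except with probability $e^{-k/32}$, at least $k/8$ signs in $I$ are mismatched. Then

$$\sum_{x\in I}u_xZ_x\le\sum_{x\in I}|u_xZ_x|-ak/32.$$

The sum outside $I$ has mean at most $\sigma\sqrt{c_0k}$. Except with probability $e^{-2c_0k}$, it is at most

$$2\sigma\sqrt{c_0k}=\sigma\sqrt k/70\le b+ak/32.$$

On these two events, $\sum_xu_xZ_x\le\Gamma(Z)$. Adding the three failure probabilities proves the lemma. ■

**The instance.** Draw $\lceil e^{9k}\rceil$ decoys and one more vector $Z$, all independently from $P_0$. The class $\mathcal F$ consists of the functions $\frac14+z$ for these vectors, so $\log|\mathcal F|\le d$. Put $f^*=\frac14+Z$. The oracle breaks ties in a fixed order that places $f^*$ last. For a parameter $\theta\in[-1,1]$, set

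$$g(x)=\begin{cases}\frac14+Z_x&\text{if }|Z_x|=\frac12,\\[2pt]\frac14+\theta Z_x&\text{if }|Z_x|=\frac18.\end{cases}$$

Then $|g|\ge\frac18$, and $f^*$ satisfies (1) with $\psi(a)=a/3$. Let

$$\chi=\mathbb E\big[Z_x(g(x)-\tfrac14)\big]=\frac\beta4+\frac{\theta(1-\beta)}{64}.$$

For (a), take $\theta=\beta=10\epsilon$, so that $\chi\le5\epsilon$. At each $x$, the value $f^*(x)$ is strictly the closest to $g(x)$ among the four possible values. Thus $f^*$ minimizes every $L_\lambda$.

For (b), take $\beta=\frac1{32}$, and choose $\theta\in[-1,0]$ so that $\chi=e^{-k/3}$. The expected loss of a decoy exceeds that of $f^*$ by $2\chi$. By Hoeffding's inequality, except with probability $e^{-k}$, all these loss differences are within $O(\sqrt{k}\,e^{-k/2})$ of their means. For large $k$, the function $f^*$ is then the unique minimizer for $\lambda\equiv1$.

**The decoys cover every query.** The sets $H$ in Lemma 16 are halfspaces in $2|\mathcal X|$ variables. The ε-net theorem (Haussler and Welzl, 1987) says that, for a family of VC dimension $v$, a sample of size $O\big((v\log\frac1r+\log\frac1{\delta'})/r\big)$ meets every set of mass greater than $r$ with probability at least $1-\delta'$. Hence, except with probability $e^{-k}$, every such $H$ that contains no decoy has $P_0(H)\le e^{-7k}$.

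**A simulated run.** Run the learner, including its prediction at a random test point, with an oracle that ignores $f^*$. For small $c$, the pool points and the test point are distinct except with probability $e^{-k/2}$. Condition on the decoys, these points, the learner's coins and the requested labels. All oracle queries are now fixed, and the coordinates of $Z$ are independent.

Unlabeled coordinates keep their original law. At a point with label $y$, the law is multiplied by the likelihood ratio $(1+yg(x))/(1+y/4)$. Since $g(x)-\frac14$ is odd in $Z_x$, the law of the magnitude is unchanged. The ratio is at least $\frac56$ when $|Z_x|=\frac18$, so each sign has probability at least $\frac14$. Finally,

$$|\mathbb E[Z_x\mid y]|=\frac{\chi}{1+y/4}\le\frac43\chi.$$

With $n$ labels we get $\sum_x(\mathbb EZ_x)^2\le2n\chi^2$. For small $c$, this is at most $c_0k$ in both (a) and (b).

For a given query, the vectors that strictly beat every decoy form a set $H$ that contains no decoy. By Lemma 16, the true oracle would return $f^*$ on that query with probability at most $3e^{-c_0k}$. A union bound over the queries shows that, for small $c$ and large $d$, the true and simulated runs coincide except with probability $e^{-c_0k/2}$.

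In the simulated run, the prediction at the test point is independent of $Z$ at that point. Predicting $+1$ has expected excess risk $\beta/8$, and predicting $-1$ has more. The true run therefore has expected excess risk at least $\beta/8-O(e^{-c_0k/2})$.

In (a), this is at least $\beta/10=\epsilon$, because $\epsilon\ge e^{-cd}$ and $c$ is small. In (b), it is at least $\frac1{320}$, even after we discard the exponentially unlikely instances in which $f^*$ is not the unique minimizer. In each case some fixed instance attains the bound. ■

### B.2. Proof of Theorem 14

We use the following result of Hanneke and Yang (2015). Under any marginal, the classifiers of the class that are within distance $r$ of a given member disagree with it on a region of mass at most $\mathfrak sr$.

The learner maintains an undecided region $Q$, initially $\mathcal X$. Within an epoch, all probabilities refer to $\mathcal D_Q$. Set

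$$r=\frac1{66\mathfrak s},\qquad K=\frac{16A}{\mu^4r^3},\qquad\alpha\le\frac{c\mu^4r^4}A,$$

with $c$ small. Run Algorithms 1 and 2 on $\mathcal D_Q$, with $\xi\in(r/4,r/2]$ and $\pi=0$. They return a set $U$ of mass at least $\frac13$, and a labeling $\hat h$ of $U$ whose errors have mass at most $r$. Let $f^*$ be a good minimizer for the returned weight $\lambda$.

**Linearizing a margin loss.** Define

$$\phi_x(z)=\min\big\{1,\,(1-\hat h(x)z/\mu)_+\big\}.$$

Let $\tilde\phi_x$ be the affine function that agrees with $\phi_x$ at $\hat f(x)$ and $\check f(x)$. If these two values coincide, take it to be constant. Both functions are $(1/\mu)$-Lipschitz, so on $U$,

$$|\phi_x(f(x))-\tilde\phi_x(f(x))|\le\frac2\mu|D_f(x)|^{1/2}\le r+\frac{16D_f(x)^2}{\mu^4r^3}.$$

By (2), the integral of this difference over $U$ is at most $r+K(e_\lambda(f)+\alpha)\le2r+Ke_\lambda(f)$.

From the labeled estimate of Appendix A.1 and an unlabeled sample, form one fixed objective $\hat J$ that is uniformly within $2r$ of

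$$\mathbb E[\mathbb 1_U\tilde\phi_x(f(x))]+Ke_\lambda(f).$$

Up to a known constant, $\hat J$ has the form in Definition 2. We have

$$\hat J(f)\ge\mathbb E[\mathbb 1_U\phi_x(f(x))]-4r\ \text{ for all }f,\qquad\hat J(f^*)\le5r.\tag{8}$$

The second bound holds because $\phi_x(f^*(x))=0$ wherever $\hat h$ is correct.

**Testing a label.** Fix a grid of mesh $\mu/4$ in $[\mu,1]$. Call a label $b\in\{\pm1\}$ *plausible* at $x\in U$ if, for some grid value $v$,

$$\min_{f\in\mathcal F}\Big\{\hat J(f)+\frac{16r}{\mu^2}\big(f(x)-bv\big)^2\Big\}\le6r.$$

This can be tested with $O(1/\mu)$ oracle calls. The function $f^*$ shows that the Bayes label is plausible almost everywhere.

Conversely, suppose $f$ makes $b$ plausible at $x$. By (8), $|f(x)-bv|<\mu$, so $\operatorname{sgn}f(x)=b$. Also by (8), $\operatorname{sgn}f$ differs from $\hat h$ on a part of $U$ of mass at most $10r$. It therefore differs from $\operatorname{sgn}f^*$ on a part of $U$ of mass at most $11r$.

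Apply the bound of Hanneke and Yang to the marginal conditioned on $U$. It shows that the points of $U$ with two plausible labels have mass at most $11r\mathfrak s=\frac16$.

**Counting labels.** Assign each point of $U$ that has exactly one plausible label that label, and remove it from $Q$. Almost surely this makes no error, and it removes at least a sixth of the mass of $Q$. Stop when an unlabeled estimate certifies that $Q$ has mass at most $\epsilon$ under $\mathcal D$. This takes $O(\log(1/\epsilon))$ epochs, among which we divide the failure probability.

Each epoch requests $\tilde O(d/\alpha^2)=\tilde O(d^3\mathfrak s^8\mu^{-8})$ labels. Membership in $Q$ is tested with the stored objectives, and rejection sampling from $\mathcal D_Q$ costs $O(1/\epsilon)$ unlabeled points per example. The learner is therefore oracle-efficient. ■
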